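\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sym}{\mathcal S_N}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Order by disorder and the absence of a thermodynamic limit in a polynomial matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I study real symmetric $N\times N$ matrices with a quartic potential on the eigenvalues and an explicit polynomial potential of degree six, which is not even, on the entries. The states of zero energy are the symmetric Hadamard matrices. I prove that, to leading order in $N$, at most one sixth of the modes of such a state are soft, and that only matrices close to a Sylvester matrix approach this bound. For large $N=2^k$ and low temperature the system crystallizes into a Sylvester matrix, and the free energy per variable, in units of the temperature, is $\frac{11}{24}\ln\beta+O(1)$. When $\log_2N$ stays away from the integers the coefficient is strictly larger. At every sufficiently low temperature the free energy therefore has no limit as $N\to\infty$. This confirms, for this model, a conjecture of Parisi.
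\end{abstract}

\section{Introduction}

If a random matrix feels only a confining polynomial potential on its eigenvalues, its free energy has a large $N$ limit \cite{BIPZ,BG}. The same is obvious if the potential acts only on the entries. Parisi \cite{P} considered Hamiltonians which contain both terms,
\begin{equation}
H(M)=N\Tr h(N^{-1/2}M)+\sum_{i,j=1}^N f(M_{ij}),\label{H}
\end{equation}
where $M$ belongs to the space $\Sym$ of real symmetric matrices. (The normalization is that of section 2 of \cite{P}: both terms are of order $N^2$.) Building on \cite{CKPR}, he summed the perturbative expansion and compared it with a disordered model. He also conjectured that at low temperature different sequences of values of $N$ can give different thermodynamic limits.

I will prove that this happens for
\begin{equation}
h(x)=(x^2-1)^2,\qquad f(x)=(x-1)^2(x+1)^4,\label{hf}
\end{equation}
and I will identify the crystal which is responsible. Here $H\ge0$, and $H(M)=0$ exactly when $M$ is a symmetric Hadamard matrix, i.e.\ $M_{ij}=\pm1$ and $M^2=N$.

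Let $D=N(N+1)/2$ be the number of variables, and put
\[
Z_N(\beta)=\int e^{-\beta H(M)}\prod_{i\le j}dM_{ij},\qquad
\Phi_N(\beta)=-\frac{\ln Z_N(\beta)}{D}.
\]
Gibbs averages are written $\langle\,\cdot\,\rangle_\beta$, and $E_N(\beta)=\langle H\rangle_\beta/D$. The relevant property of $N$ is
\[
\theta(N)=\operatorname{dist}(\log_2N,\mathbb Z)\in[0,\tfrac12].
\]
Throughout, $C$ and $c_0$ are positive absolute constants which may change from line to line. The constant $C_\beta$ may also depend on $\beta$.

\begin{theorem}\label{free}
Consider the model (\ref{H}), (\ref{hf}) at $\beta\ge1$.
\begin{itemize}
\item[(a)] For every $N$,
\[
\Phi_N(\beta)\ge\Big(\frac{11}{24}+c_0\theta(N)-\frac{C}{\sqrt N}\Big)\ln\beta-C.
\]
\item[(b)] If $N\to\infty$ with $\theta(N)\to0$, then $\limsup\Phi_N(\beta)\le\frac{11}{24}\ln\beta+C$.
\item[(c)] If $N\to\infty$ through all integers, then $\limsup\Phi_N(\beta)\le\frac12\ln\beta+C$.
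\end{itemize}
\end{theorem}

Thus $11/24$ is the smallest possible coefficient, and it is the coefficient of $\limsup\Phi_N$ along a sequence if and only if $\theta(N)\to0$ along that sequence.

By a \emph{Sylvester matrix} I mean a matrix $(-1)^{\omega(x,y)}$, where $x,y\in\mathbb F_2^k$ and $\omega$ is a nondegenerate symmetric bilinear form. The distance of a symmetric $N\times N$ sign matrix $S$ from this family is
\[
\Delta(S)=\min\left(1-\frac{\#\{(a,b)\in I^2:\ S_{ab}=(-1)^{\omega(\phi(a),\phi(b))}\}}{\max(N,2^k)^2}\right).
\]
The minimum is over $k\ge0$, such forms $\omega$, sets $I\subset\{1,\dots,N\}$ and injections $\phi:I\to\mathbb F_2^k$. Since $|I|\le\min(N,2^k)$,
\begin{equation}
\Delta(S)\ge1-4^{-\theta(N)}\ge\theta(N).\label{Dtheta}
\end{equation}
Let $\sgn M$ be the matrix of the signs of the entries, with $\sgn0=1$.

\begin{theorem}\label{crystal}
In the same model let $N=2^k$ and $\beta>1$. With Gibbs probability at least $1-e^{-D}$,
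\[
\Delta(\sgn M)\le C\Big(\frac1{\ln\beta}+\frac1{\sqrt N}\Big).
\]
\end{theorem}

For $N=3\cdot2^k$, on the other hand, (\ref{Dtheta}) gives $\Delta\ge7/16$ in every configuration.

\begin{corollary}\label{nolimit}
For the same model there is $\beta_0$ such that the following holds for all $\beta\ge\beta_0$.
\begin{itemize}
\item[(a)] The limit points of $\Phi_N(\beta)$ form an interval whose length lies between $c_0\ln\beta$ and $\frac1{24}\ln\beta+C$.
\item[(b)] The free energy at this $\beta$ still has no limit if $h$ and $f$ are replaced by any polynomials of degree $4$ and $6$ whose coefficients are within $c_0/\beta$ of those in (\ref{hf}).
\item[(c)] $\int_1^\beta\big(\limsup_NE_N(b)-\liminf_NE_N(b)\big)\,db\ge c_0\ln\beta$. In particular the energy density has no limit for an unbounded set of inverse temperatures.
\end{itemize}
\end{corollary}

This sets a limit to the programme of \cite{P}. No formula which ignores the arithmetic of $N$, whether it comes from diagrams or from replicas, can give the free energy of (\ref{H}) in general. Any such formula fails on an open set of polynomial couplings.

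The effect does not come from the ground state energy. Symmetric Hadamard matrices exist both for $N=2^k$ and for $N=12\cdot2^k$ (take tensor products with Paley's matrix of order 12 \cite{Paley}), so $\min H=0$ along both sequences. What differs is the number of \emph{soft modes}. The kernel of the Hessian of $H$ at a symmetric Hadamard matrix $S$ is
\[
\mathcal W(S)=\{X\in\Sym:\ SX+XS=0,\ \ X_{ij}=0\text{ whenever }S_{ij}=1\}.
\]

\begin{theorem}\label{soft}
Every symmetric Hadamard matrix $S$ of order $N$ satisfies
\[
\frac{\dim\mathcal W(S)}{D}\le\frac16-c_0\Delta(S)+\frac C{\sqrt N}.
\]
For a Sylvester matrix the left hand side is $\frac16+O(N^{-1/2})$.
\end{theorem}

A quadratic mode should contribute $\frac12\ln\beta$ and a quartic mode $\frac14\ln\beta$, which explains the number $\frac56\cdot\frac12+\frac16\cdot\frac14=\frac{11}{24}$. However, $N$ goes to infinity before $\beta$ does, so $\sgn M$ need not be a Hadamard matrix. Most of the work consists in making this count uniform over all sign patterns.

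Let me describe the closest earlier work. Ground states which exist only for special $N$ were found in a deterministic spin model in \cite{MPR} and studied rigorously in \cite{BGU}. For Hadamard matrices such obstructions disappear asymptotically: sign matrices with condition number tending to one exist in all sizes \cite{AJM}. Matrix spin models, and a related model with Hadamard ground states, have been investigated by physical arguments and simulations \cite{HMS,Dong}. A formal expansion for the spectral large deviations of nearly Gaussian Wigner matrices was recently given in \cite{BH}. These works do not decide the conjecture for (\ref{H}).

Several ideas below are borrowed. The selection of a ground state by fluctuations is order by disorder \cite{Villain}; see \cite{BCK} for a rigorous lattice example. The count of quadratic and quartic modes is the one made for the kagome antiferromagnet in \cite{CHS}. The space $\mathcal W(S)$ is a relative of the space which defines the defect of a unitary matrix \cite{TZ}. Braid relations between entrywise and ordinary multiplication appear in Jones's spin models \cite{Jones}. The recovery of a group from a partial operation goes back to Weil \cite{Weil} (see also \cite{GL}), and I will use the homomorphism test of \cite{BLR}.

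The plan is the following. In section 2 we bound the number of soft modes by a trace. In section 3 we show that this trace is nearly maximal only near a Sylvester matrix. In section 4 we estimate the partition function, and in section 5 we deduce Theorems \ref{free} and \ref{crystal} and the corollary. Section 6 contains the conclusions.

\section{The soft modes}

\subsection{Two reflections}

Real $N\times N$ matrices carry the scalar product $(X,Y)=\Tr X^TY$, with norm $\|\cdot\|_2$. The trace norm is $\|\cdot\|_1$ and the operator norm is $\|\cdot\|$.

In this section and the next, $S$ is any symmetric sign matrix, $V=S/\sqrt N$, and $U$ is any symmetric orthogonal matrix. Their columns are $s_a$, $v_a$ and $u_a$; the last two are unit vectors. Put
\[
\delta_a=|u_a-v_a|,\qquad \delta=\frac{\|U-V\|_2}{\sqrt N}\le2,\qquad\epsilon=\delta+N^{-1/2}.
\]
Then $\sum_a\delta_a^2=\delta^2N$ and
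\begin{equation}
\|S\|\le\sqrt N\,(1+\|U-V\|_2)=\epsilon N.\label{norm}
\end{equation}

On the space of all real $N\times N$ matrices we define three symmetric orthogonal operators:
\[
(AX)_{ij}=S_{ij}X_{ij},\qquad BX=UXU,\qquad FX=X^T.
\]
Both $A$ and $B$ commute with $F$, so they preserve $\Sym$. If $P$ is a polynomial in $A$ and $B$, its normalized trace on $\Sym$ is
\[
\tr P=\frac{\Tr P+\Tr FP}{N(N+1)},
\]
where the traces on the right are taken in dimension $N^2$. When $S$ is Hadamard and $U=V$,
\[
\mathcal W(S)=\{X\in\Sym:\ AX=BX=-X\}.
\]

\subsection{The first traces}

The traces of short words in $A$ and $B$ do not distinguish one Hadamard matrix from another. The first word which does is $(AB)^3$. Write $s_as_b$ for the entrywise product, and define
\[
t_{abc}=\frac{(s_as_b)\cdot v_c}{\sqrt N},\qquad
p_{abc}=\frac{(s_as_b)\cdot u_c}{\sqrt N},\qquad
\kappa=\frac1{N^2}\sum_{a,b,c}t_{abc}\,p_{abc}\,p_{acb}.
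\]
The array $t$ is symmetric in its three indices. Since $s_as_b/\sqrt N$ is a unit vector,
\begin{equation}
|t_{abc}|\le1,\qquad\sum_cp_{abc}^2=1,\qquad|p_{abc}-t_{abc}|\le\delta_c.\label{tp}
\end{equation}
In particular $|\kappa|\le1$ by Cauchy--Schwarz.

\begin{lemma}\label{traces}
The numbers $\tr A$, $\tr B$, $\tr AB$, $\tr(AB)^2$ and $\tr(AB)^3-\kappa$ are all at most $C\epsilon$ in modulus.
\end{lemma}

\begin{proof}
By (\ref{norm}), $\Tr A=\sum_{ij}S_{ij}$ has modulus at most $\epsilon N^2$. Also $|\Tr FA|\le N$.

Let $B'X=VXV$. The Hilbert--Schmidt norms of $B$, $B'$ and the identity are all $N$, and that of $B-B'$ is at most $2\delta N$. In a trace which contains at most two factors $B$, we can therefore replace $B$ by $B'$ with an error at most $4\delta N^2$.

All the matrix elements of $B'$ are $\pm1/N$. Hence the traces of $B'$, $FB'$, $AB'$ and $FAB'$ are at most $N$ in modulus, and
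\[
\Tr(AB')^2=N^{-2}\Big(\sum_{ij}S_{ij}\Big)^2\le\epsilon N^2.
\]
Moreover
\[
\Tr F(AB')^2=N^{-2}\sum_{l,m}S_{lm}\sum_{i,j}S_{ij}\,(S_{il}S_{im})(S_{jl}S_{jm}),
\]
and each inner sum is at most $\epsilon N^2$ in modulus by (\ref{norm}). This proves the first four bounds.

For the last one we start from
\begin{align*}
\Tr(AB)^3&=\sum_{a,x}S_{ax}\,\big(u_au_x^T,\ ABA\,(u_au_x^T)\big),\\
\Tr F(AB)^3&=\sum_{a,x}S_{ax}\,\big(u_au_x^T,\ ABA\,(u_xu_a^T)\big).
\end{align*}
We replace the displayed vectors $u$ by $v$, leaving the orthogonal operator $ABA$ unchanged. Each sum changes by at most $\sum_{a,x}2(\delta_a+\delta_x)\le4\delta N^2$. Let $\Lambda_a=\operatorname{diag}(v_a)$, so that $A(v_av_x^T)=\Lambda_aS\Lambda_x$.

The first sum becomes $\sum_{a,x}S_{ax}K_{ax}$, where
\[
K_{ax}=(\Lambda_aS\Lambda_x,\ U\Lambda_aS\Lambda_xU)=(L_aS,\ SL_x),\qquad L_a=\Lambda_aU\Lambda_a.
\]
Since $\|L_a\|\le1/N$ and $\|S\|_2=N$, we have $\|L_aS\|_2\le1$ and $\|SL_x\|_2\le1$. Thus $K$ is a product of two rectangular matrices of Hilbert--Schmidt norm at most $\sqrt N$, and $\|K\|_1\le N$. The first sum is then at most $\|S\|\,\|K\|_1\le\epsilon N^2$ in modulus.

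The second sum becomes
\[
\sum_{a,b,c}\Big(\sum_xS_{ax}V_{bx}V_{cx}\Big)\Big(\sum_yV_{ay}S_{by}U_{cy}\Big)\Big(\sum_zV_{az}S_{cz}U_{bz}\Big)=N^2\kappa.\qedhere
\]
\end{proof}

\subsection{One sixth}

Consider the symmetric operator on $\Sym$
\[
Q=\tfrac16\big(1-A-B+AB+BA-\tfrac12ABA-\tfrac12BAB\big).
\]
It is a convex combination of products of $-A$ and $-B$. Its spectrum therefore lies in $[-1,1]$, and $QX=X$ whenever $AX=BX=-X$.

A word of odd length in two involutions is conjugate to one of them, and a word of even length is a power of their product. Expanding the square gives
\[
36\tr Q^2=\tfrac{11}2+8\tr AB+4\tr(AB)^2+\tfrac12\tr(AB)^3-9\tr A-9\tr B.
\]
By Lemma \ref{traces},
\begin{equation}
\tr Q^2\le\frac16-\frac{1-\kappa}{72}+C\epsilon.\label{Qkappa}
\end{equation}

Now let $S$ be a Sylvester matrix and $U=V$. Then $p_{abc}=t_{abc}$ equals $1$ if $a+b+c=0$ and vanishes otherwise, so $\kappa=1$. The last computation in Lemma \ref{traces} has no error term, and gives $\Tr F(AB)^3=N^2$. An orthogonal operator whose trace equals the dimension is the identity. Hence $(AB)^3=F$. (This is a form of the familiar identity which exchanges two qubits with three controlled gates.)

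On $\Sym$ we thus have $ABA=BAB$, so $A$ and $B$ generate a representation of the group of permutations of three objects. The operator $Q$ is its antisymmetrizer, which is the projection on $\mathcal W(S)$. Lemma \ref{traces} gives
\[
\dim\mathcal W(S)/D=\tr Q=\tfrac16+O(N^{-1/2}).
\]
This is the second statement of Theorem \ref{soft}.

\section{A hidden group}

We now prove a stable converse to the fact that $\kappa=1$ for Sylvester matrices.

\begin{lemma}\label{rigid}
$\Delta(S)\le C\eta$, where $\eta=1-\kappa+\delta^2$.
\end{lemma}

The proof occupies the three subsections below. Since $\Delta\le1$, we may assume that $\eta$ is smaller than a suitable absolute constant.

\subsection{Products of columns}

Let $d$ be the normalized Hamming distance on the multiplicative group $\{\pm1\}^N$. It is translation invariant, and $1-t_{abc}=2d(s_as_b,s_c)$. Put $r=1/100$ and $J=\{a:\delta_a\le1/10\}$, so that $|J^c|\le100\delta^2N$. For distinct $a,b\in J$ we have $|v_a\cdot v_b|\le\delta_a+\delta_b\le1/5$, hence
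\begin{equation}
d(s_a,s_b)\ge2/5=40r.\label{sep}
\end{equation}

Let $m_{ab}=\min_{c\in J}d(s_as_b,s_c)\le1$. We claim that
\begin{equation}
\sum_{a,b}m_{ab}\le C\eta N^2.\label{closed}
\end{equation}
Abbreviate $t=t_{abc}$, $p=p_{abc}$, $p'=p_{acb}$, and set
\[
\gamma=\tfrac12(p^2+p'^2)-tpp'=\tfrac12(p'-tp)^2+\tfrac12(1-t^2)p^2\ge0.
\]
By (\ref{tp}), $\sum_{a,b,c}\gamma=(1-\kappa)N^2$. We need two inequalities.
\begin{itemize}
\item If $b,c\in J$, then $(1-t)p^2\le4\gamma$. For $t\ge-1/2$ this follows from the second expression for $\gamma$. For $t<-1/2$ both $p$ and $p'$ are negative by (\ref{tp}), so $\gamma\ge p^2/2$.
\item In all cases $\gamma\ge\frac12(p-tp')^2$, so $p^2\le4\gamma+2p'^2$.
\end{itemize}
Write $\sum_{a,b}m_{ab}=\sum_{a,b,c}m_{ab}\,p^2$. The terms with $b,c\in J$ contribute at most $2(1-\kappa)N^2$. Those with $b\notin J$ contribute at most $N|J^c|$. Those with $c\notin J$ contribute at most $4(1-\kappa)N^2+2N|J^c|$. This proves (\ref{closed}).

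\subsection{The group and its order}

If $a,b\in J$ and $m_{ab}\le r$, let $a*b$ be the index $c\in J$ with $d(s_as_b,s_c)\le r$. By (\ref{sep}) it is unique, and $b\mapsto a*b$ is injective on its domain. By (\ref{closed}), $a*b$ is undefined for at most $C\eta N^2$ of the $N^2$ pairs. Let $I$ be the set of $a\in J$ such that $a*b$ is defined for at least $0.9N$ values of $b$. Then $|I^c|\le C\eta N\le0.1N$.

Let $w=s_{a_1}\cdots s_{a_\ell}$, with $1\le\ell\le4$ and all $a_j\in I$. The injective map $x\mapsto y=a_1*(\cdots*(a_\ell*x))$ is defined at $0.6N$ points or more, and $d(ws_x,s_y)\le4r$. Discarding the cases $x\notin I$ and $y\notin I$, we obtain
\begin{equation}
d(w,s_xs_y)\le4r\quad\text{for at least $0.4N$ pairs }(x,y)\in I^2.\label{words}
\end{equation}

Let $\mathcal P=\{s_xs_y:x,y\in I\}$. For $g,g'\in\mathcal P$, apply (\ref{words}) to $w=gg'$. Together with (\ref{sep}) it shows that
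\begin{equation}
d(g,g')\le4r\qquad\text{or}\qquad d(g,g')\ge36r.\label{gap}
\end{equation}
The first alternative is therefore an equivalence relation on $\mathcal P$. Let $\Gamma$ be the set of classes.

Define $[g]+[g']=[g'']$, where $g''\in\mathcal P$ is any element with $d(gg',g'')\le4r$. Such an element exists by (\ref{words}). Other choices of the three representatives move $g''$ by at most $16r$, so the sum is well defined by (\ref{gap}). The two bracketings of $[g_1]+[g_2]+[g_3]$ have representatives within $8r$ of $g_1g_2g_3$, so they coincide. The operation is commutative, the class of $(1,\dots,1)$ is neutral, and every element is its own inverse. Hence $\Gamma\cong\mathbb F_2^k$ for some $k$.

For $a\in I$, let $\phi(a)$ be the class of an element of $\mathcal P$ within $4r$ of $s_a$, which exists by (\ref{words}). If $\phi(a)=\phi(b)$ then $d(s_a,s_b)\le12r$, so $\phi$ is injective. If $a$, $b$ and $a*b$ belong to $I$, then
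\begin{equation}
\phi(a*b)=\phi(a)+\phi(b),\label{hom}
\end{equation}
because the two sides have representatives at distance at most $17r$.

Assign to each pair $(x,y)\in I^2$ the class of $s_xs_y$. By (\ref{words}) every class receives at least $0.4N$ pairs. Pairs with the same value of $x*y$ go to the same class. So all classes, with at most $N$ exceptions, receive only pairs for which $x*y$ is undefined. There are at most $C\eta N^2$ such pairs, and therefore
\begin{equation}
(1-C\eta)N\le|I|\le2^k\le(1+C\eta)N.\label{order}
\end{equation}
This is the step at which the arithmetic of $N$ enters.

\subsection{The bilinear form}

We use the theorem of Blum, Luby and Rubinfeld \cite{BLR}. If a map $\psi$ between finite abelian groups satisfies $\psi(x+y)=\psi(x)+\psi(y)$ except for a fraction $\rho<1/6$ of the pairs, then it agrees with a homomorphism except on a fraction at most $2\rho$ of the points. Consequently the bound $6\rho$ holds for every $\rho$.

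Identify $I$ with $\phi(I)$. Let $\sigma$ be the symmetric function on $\Gamma^2$ which equals $S$ on $I^2$ and $1$ elsewhere. Take $a,b,x,y$ independent and uniform in $\Gamma$. Outside an event of probability $C\eta$, the points $a,b,x$ lie in $I$ and $a*b$ is defined and lies in $I$. In that case $a*b=a+b$ by (\ref{hom}), and $d(s_as_b,s_{a+b})=m_{ab}$. Thus (\ref{closed}) and (\ref{order}) give
\begin{equation}
\Pr\big[\sigma(a,x)\sigma(b,x)\ne\sigma(a+b,x)\big]\le C\eta.\label{test}
\end{equation}

Applying the theorem for each $x$, we get characters $\chi_x$ of $\Gamma$ such that $\Pr[\sigma(a,x)\ne\chi_x(a)]\le C\eta$. By (\ref{test}) and the symmetry of $\sigma$,
\[
\Pr[\chi_x(a)\chi_y(a)\ne\chi_{x+y}(a)]\le C\eta.
\]
Distinct characters differ on half of $\Gamma$, so $\Pr[\chi_x\chi_y\ne\chi_{x+y}]\le C\eta$. A second application of the theorem, to the map $x\mapsto\chi_x$, produces a bilinear form $\omega$ with
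\begin{equation}
\Pr\big[\sigma(a,x)\ne(-1)^{\omega(a,x)}\big]\le C\eta.\label{form}
\end{equation}

A nonzero bilinear form is nonzero on at least a quarter of the pairs. Applied to $\omega(a,x)-\omega(x,a)$, this shows that $\omega$ is symmetric.

Suppose that $\omega(z,\cdot)=0$ for some $z\ne0$. Then $\Pr[\sigma(a,x)\ne\sigma(a+z,x)]\le C\eta$ by (\ref{form}). By (\ref{sep}) and (\ref{order}) the same probability is at least $2/5-C\eta$, a contradiction. So $\omega$ is nondegenerate, and (\ref{order}) and (\ref{form}) prove Lemma \ref{rigid}.\qed

\medskip
Inserting the lemma in (\ref{Qkappa}) and using $\delta^2\le2\epsilon$, we obtain for all $S$ and $U$
\begin{equation}
\tr Q^2\le\tfrac16-c_0\Delta(S)+C\epsilon.\label{key}
\end{equation}
If $S$ is Hadamard, take $U=V$. Then $Q$ is the identity on $\mathcal W(S)$, so $\dim\mathcal W(S)\le D\tr Q^2$. This completes the proof of Theorem \ref{soft}.

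\section{The partition function}

The Euclidean volume of $\Sym$ differs from $\prod_{i\le j}dM_{ij}$ by a factor at most $C^D$, which does not affect the estimates of the first two subsections. A Euclidean ball of radius $\rho N$ has volume at most $(C\rho)^D$. We write $G$ for the standard Gaussian vector of $\Sym$, and recall that $\E\|G\|\le C\sqrt N$ and $\E\Tr G^4\le CN^3$.

\subsection{An upper bound for every sign pattern}

\begin{lemma}\label{upper}
For every symmetric sign matrix $S$ and every $\beta\ge1$,
\[
\int_{\sgn M=S}e^{-\beta H(M)}dM\le C^D\beta^{-\alpha D},\qquad
\alpha=\frac{11}{24}+c_0\Delta(S)-\frac C{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Fix $0<\tau\le1$ and let $\Omega=\{M:\sgn M=S,\ H(M)\le\tau^4N^2\}$. We first show that
\begin{equation}
\operatorname{vol}\Omega\le C^D\tau^{4\alpha D}.\label{vol}
\end{equation}
We may assume that $\Omega$ is not empty.

We have $f(x)\ge(x-1)^2$ for $x\ge0$ and $f(x)\ge(x+1)^4$ for $x<0$. For $M\in\Omega$ this gives, using Cauchy--Schwarz on the negative entries,
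\begin{equation}
\|(1+A)(M-S)\|_2\le2\tau^2N,\qquad\|M-S\|_2\le2\tau N.\label{entries}
\end{equation}
Let $U_M$ be obtained from $M$ by replacing each eigenvalue by its sign. Since $h(x)\ge(|x|-1)^2$,
\begin{equation}
\|M-\sqrt N\,U_M\|_2\le\tau^2N,\qquad\text{and so}\qquad\|U_M-V\|_2\le3\tau\sqrt N.\label{spec}
\end{equation}
Fix $M_0\in\Omega$, and define $B$ and $Q$ with $U=U_{M_0}$. Then $\delta\le3\tau$.

For $M\in\Omega$ put $R=U_M-U$. From $(U+R)^2=1$ we get $(1+B)R=-UR^2$, whose trace norm is $\|R\|_2^2\le36\tau^2N$. By (\ref{spec}) and $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$,
\begin{equation}
\|(1+B)(M-M_0)\|_1\le40\tau^2N^{3/2}.\label{nuclear}
\end{equation}

Sudakov's inequality \cite[section 7.4]{Ver} states that a bounded set $\mathcal K$ in Euclidean space can be covered by at most $\exp(Cw^2/\rho^2)$ balls of radius $\rho$, where $w=\E\sup_{X\in\mathcal K}(G,X)$. For the trace norm ball in (\ref{nuclear}) we have $w=40\tau^2N^{3/2}\E\|G\|\le C\tau^2N^2$. That ball is therefore covered by $C^D$ Euclidean balls of radius $\tau^2N$.

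With (\ref{entries}), it follows that $\Omega$ is the union of $C^D$ sets, in each of which the difference $Y$ of any two points satisfies
\[
\|Y\|_2\le4\tau N,\qquad\|(1+A)Y\|_2\le4\tau^2N,\qquad\|(1+B)Y\|_2\le2\tau^2N.
\]
A product of at most three factors $-A$ or $-B$ moves $Y$ by at most $12\tau^2N$. Hence $\|(1-Q)Y\|_2\le12\tau^2N$. In an orthonormal eigenbasis of $Q$, with eigenvalues $q_j$,
\[
\sum_{j=1}^D\mu_j^2Y_j^2\le160\,\tau^4N^2,\qquad\mu_j=\max(\tau,1-q_j).
\]
Each of the sets thus lies in an ellipsoid of volume at most $C^D\tau^{2D}\prod_j\mu_j^{-1}$.

If $\mu_j\le1$, then $0\le1-q_j^2\le2\mu_j$ and $\mu_j\ge\tau$ give
\[
\ln\frac1{\mu_j}\le q_j^2\ln\frac1\tau+2\mu_j\ln\frac1{\mu_j}\le q_j^2\ln\frac1\tau+1.
\]
The inequality between the two ends is trivial if $\mu_j>1$. Consequently
\[
\operatorname{vol}\Omega\le C^D\tau^{(2-\tr Q^2)D}.
\]
We now use (\ref{key}) with $\epsilon\le3\tau+N^{-1/2}$. Since $\tau^{-C\tau}$ is bounded, (\ref{vol}) follows. By decreasing $c_0$ we may assume $\alpha\le1$.

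Let $\mathcal V(s)$ be the volume of $\{\sgn M=S,\ H\le sN^2\}$. For $s\le1$ we have shown that $\mathcal V(s)\le C^Ds^{\alpha D}$. For $s\ge1$ the inequality $x^2\le C(1+f(x))$ gives $\mathcal V(s)\le C^Ds^D$. As $\mathcal V$ is increasing, for all $u>0$ and $\beta\ge1$
\[
\mathcal V(u/\beta)\le C^D\beta^{-\alpha D}\max(1,u)^D.
\]
The integral in the lemma is therefore
\[
\int_0^\infty N^2e^{-uN^2}\mathcal V(u/\beta)\,du\le C^D\beta^{-\alpha D}\Big(1+\frac{D!}{N^{2D}}\Big)\le2C^D\beta^{-\alpha D}.\qedhere
\]
\end{proof}

\subsection{A lower bound near a ground state}

\begin{lemma}\label{lower}
If $S$ is a symmetric Hadamard matrix of order $N$ and $\beta\ge1$, then
\[
\Phi_N(\beta)\le\Big(\frac12-\frac{\dim\mathcal W(S)}{4D}\Big)\ln\beta+C.
\]
\end{lemma}

\begin{proof}
Let $\tau=\beta^{-1/4}$ and let $\Pi$ be the orthogonal projection on $\mathcal W(S)$. Consider the random matrix
\[
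M=S+X,\qquad X=\tau\,\Pi G+\tau^2(1-\Pi)G.
\]
Its differential entropy is $(2D-\dim\mathcal W(S))\ln\tau+O(D)$. By Jensen's inequality, $\ln Z_N$ is at least this entropy minus $\beta\,\E H(M)$. So it suffices to prove $\E H(M)\le C\tau^4N^2$.

The first term of $H$ is $N^{-1}\|SX+XS+X^2\|_2^2$. Since $\Pi G$ anticommutes with $S$,
\[
\E\|SX+XS\|_2^2\le4N\tau^4D.
\]
The covariance of $X/\tau$ is at most the identity, so $G$ has the law of $X/\tau$ plus an independent centred Gaussian matrix. By convexity of the trace of the fourth power,
\[
\E\|X^2\|_2^2\le\tau^4\E\Tr G^4\le C\tau^4N^3.
\]

For the second term, $X_{ij}$ is a centred Gaussian variable. Its variance is at most $\tau^4$ where $S_{ij}=1$, and at most $\tau^2$ where $S_{ij}=-1$. In both cases $\E f(M_{ij})\le C\tau^4$.
\end{proof}

\subsection{Changing the size}

\begin{lemma}\label{slow}
For $\beta\ge1$ we have $|\Phi_N(\beta)|\le C_\beta$, $0\le E_N(\beta)\le C$, and
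\[
|\Phi_N(\beta)-\Phi_{N'}(\beta)|\le C_\beta\,|\ln(N/N')|.
\]
\end{lemma}

\begin{proof}
For any $\beta>0$ we have $|\ln Z_N|\le C_\beta N^2$. In one direction use $H\ge\sum f(M_{ij})$, and in the other use Jensen's inequality with the trial matrix $G$. For $\beta\ge1$, convexity of $\ln Z_N$ gives
\[
\langle H\rangle_\beta\le2\big(\ln Z_N(\tfrac12)-\ln Z_N(1)\big)\le CN^2.
\]
Hence also $\langle\Tr M^2\rangle_\beta\le CN^2$. It remains to prove $|\ln Z_{N+1}-\ln Z_N|\le C_\beta N$.

With $\tilde f(x)=f(x)-2x^2+1$, the Hamiltonian in size $N$ is
\[
H_N(M)=N^{-1}\Tr M^4+\sum_{i,j}\tilde f(M_{ij}).
\]
Let $M'$ be obtained by bordering $M$ with a vector $v$ and a diagonal entry $w$. Then
\[
\Tr M'^4=\Tr M^4+4|Mv|^2+4w\,v^TMv+2|v|^4+4w^2|v|^2+w^4.
\]
For $(v,w)$ uniform in $[-1,1]^{N+1}$, the mean of $H_{N+1}(M')-H_N(M)$ is at most $C(N+N^{-1}\Tr M^2)$. Jensen's inequality gives $\ln Z_{N+1}\ge\ln Z_N-C\beta N$.

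In the other direction, $\Tr M'^4\ge\Tr M^4$. Integrating over $v$ and $w$ and applying H\"older's inequality,
\begin{align*}
Z_{N+1}&\le C_\beta^N\int\exp\Big(-\frac{\beta N}{N+1}H_N(M)-\frac\beta{N+1}\sum_{i,j}\tilde f(M_{ij})\Big)dM\\
&\le C_\beta^NZ_N^{N/(N+1)}\le C_\beta^NZ_N.\qedhere
\end{align*}
\end{proof}

\section{Many thermodynamic limits}

\begin{proof}[Proof of Theorem \ref{free}]
Summing Lemma \ref{upper} over the $2^D$ sign patterns and using (\ref{Dtheta}) gives (a).

For $N=2^k$, Lemma \ref{lower} and Theorem \ref{soft} give
\begin{equation}
\Phi_N(\beta)\le\Big(\frac{11}{24}+\frac C{\sqrt N}\Big)\ln\beta+C.\label{power}
\end{equation}
Comparing $N$ with the nearest power of two by Lemma \ref{slow}, we obtain (b).

Paley's construction \cite{Paley} provides a symmetric Hadamard matrix of order $2(q+1)$ for every prime $q\equiv1\pmod4$. The ratio of consecutive such primes tends to one, by the prime number theorem in arithmetic progressions. So (c) follows from Lemmas \ref{lower} and \ref{slow}.
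\end{proof}

\begin{proof}[Proof of Theorem \ref{crystal}]
Sum Lemma \ref{upper} over the patterns with $\Delta(S)>u$ and divide by $Z_N$, using (\ref{power}). The Gibbs probability of these patterns is at most
\[
\exp\Big(D\big(C-(c_0u-CN^{-1/2})\ln\beta\big)\Big).
\]
This is at most $e^{-D}$ when $u$ is a sufficiently large constant multiple of $1/\ln\beta+N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nolimit}]
Since $\theta(3\cdot2^k)=\log_2(4/3)$, Theorem \ref{free} gives
\begin{equation}
\begin{aligned}
\liminf_k\Phi_{3\cdot2^k}(\beta)&\ge\big(\tfrac{11}{24}+c_0\big)\ln\beta-C,\\
\limsup_k\Phi_{2^k}(\beta)&\le\tfrac{11}{24}\ln\beta+C.
\end{aligned}\label{two}
\end{equation}
By Lemma \ref{slow} the sequence $\Phi_N(\beta)$ is bounded and its increments tend to zero. Its limit points therefore form an interval. The bounds on its length come from (\ref{two}) and from parts (a) and (c) of Theorem \ref{free}. This proves (a).

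For (b), note that $|x|^j\le C(1+h(x))$ for $0\le j\le4$, and $|x|^j\le C(1+f(x))$ for $0\le j\le6$. If $c_0$ is small, the perturbed Hamiltonian satisfies $\beta|\widehat H-H|\le H+N^2$. Its free energy then obeys
\[
\Phi_N(\beta-1)-2\le\widehat\Phi_N(\beta)\le\Phi_N(\beta+1)+2,
\]
and (\ref{two}) excludes convergence when $\beta$ is large.

For (c), write $\Phi_N(\beta)-\Phi_N(1)=\int_1^\beta E_N(b)\,db$. Here $|\Phi_N(1)|\le C$ and $0\le E_N\le C$ by Lemma \ref{slow}. By Fatou's lemma, the integral in (c) is at least $\limsup\Phi_N(\beta)-\liminf\Phi_N(\beta)-C$. We conclude by (a).
\end{proof}

\section{Conclusions}

For the model (\ref{H}), (\ref{hf}) we have established the following.
\begin{itemize}
\item To leading order, at most one sixth of the modes of a symmetric Hadamard matrix are soft. The bound is attained by Sylvester matrices and approached only near them.
\item For large $N=2^k$ and low temperature, thermal fluctuations select the Sylvester matrices, up to a fraction $O(1/\ln\beta)$ of the signs.
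\item The optimal coefficient of $\ln\beta$ in the free energy is $11/24$. It is obtained exactly when $N$ is asymptotic to a power of two.
\item At every sufficiently low temperature there is a continuum of thermodynamic limits. At each such temperature the absence of a limit survives small changes of the couplings.
\end{itemize}

Some questions remain. I have not computed $c_0$ or $\beta_0$, nor shown that $\Phi_{2^k}(\beta)$ converges, and the exact coefficient for $N=3\cdot2^k$ is unknown. The proof uses the different stiffness of the two wells of $f$, which ties the reflection $A$ to the signs of the matrix. It does not decide the conjecture for even $f$, and in particular for the model of \cite{P} with entries $\pm1$.

\end{document}
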